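# Bounded-Error Verification for All Widths: Quantum Fourier Programs with Linear Arithmetic and Classical Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum algorithm is written once for all register widths, and it is usually correct only with bounded error. Verifiers such as Qafny prove these error bounds with the help of hand-written lemmas. We show that the worst-case error over all widths is computable, to any precision, for a Qafny-style fragment that contains phase estimation. Its programs are loop-free and have one width parameter. They may use any number of quantum Fourier transforms, linear arithmetic operations, comparisons, quantum conditionals, measurements, and register-controlled powers of commuting unknown unitaries. Program variables start in basis states, and specifications are linear. With an inverse-polynomial gap, verification for all widths is coQCMA-complete, just as it is for one circuit of fixed size. We also give a cutoff width that is logarithmic in the inverse precision for each fixed program. The problem becomes undecidable if we remove the gap, allow arbitrary quantum inputs, or allow noncommuting unknown unitaries.

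## 1 Introduction

Many quantum speedups come from the quantum Fourier transform (QFT). Shor's algorithm [27], for example, uses it to estimate an eigenphase of modular multiplication. Such algorithms are hard to check for two reasons. They must work at every register width, and they are allowed to fail. Their specification is a probability bound, such as the success probability $4/\pi^2$ of phase estimation, that has to hold for infinitely many circuits.

Qafny [22] reasons about whole registers and passes its proof obligations to a classical verifier. This automates much of a proof, but its treatment of Shor's algorithm still needs added axioms about periodic states and a library of probability theorems. Automata-based methods [1, 2, 12] are fully automatic for all widths, but they check exact properties and do not cover a QFT of symbolic width. It is therefore natural to ask whether the error bounds of Fourier programs can be found automatically at all.

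We answer this question for a *linear fragment* of a Qafny-style language. It has QFTs, linear arithmetic, comparison guards, quantum conditionals, and measurement. The quantum for-loop that applies $U^x$ under the control of a register $x$ is a primitive. The fragment excludes other loops, products of variables, bitwise operations on registers of symbolic width, and multiple independent width parameters.

Three obstacles arise. 1) A comparison followed by a QFT produces incomplete exponential sums, and later comparisons nest these sums. 2) The QFT turns addition into multiplication inside a phase, which brings the fragment close to Hilbert's tenth problem. 3) The first width at which a program fails can be exponential in the program's size, so a counterexample may be too large to write down.

Our contributions are as follows.

- For basis-state inputs, linear specifications, and commuting unknown unitaries, we prove a cutoff theorem. It makes the worst-case error over all widths computable to any precision (Theorem 2).
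- Under the same assumptions, we prove that verification with an inverse-polynomial gap is coQCMA-complete (Theorem 3). Even a failure that needs exponentially wide registers is exposed by a quantum experiment of polynomial size.
- We prove that the gap, the restriction on inputs, and commutativity are each needed for decidability (Theorem 4).

To our knowledge, this is the first decision procedure for error bounds, uniformly in the width, for a language containing phase estimation. We have not implemented it.

## 2 Background

***Notation.*** We write $\omega(r)=e^{2\pi i r}$. For a real number $r$, $\{r\}\in[0,1)$ is its fractional part and $\|r\|$ is its distance to $\mathbb Z$. The bracket $[b]$ is $1$ if $b$ holds and $0$ otherwise.

***Fourier Transforms.*** The QFT modulo $N$ maps $|x\rangle$ to $N^{-1/2}\sum_y\omega(xy/N)|y\rangle$. For every $N$, it can be approximated within $\varepsilon$ by a uniform circuit of size $\mathrm{poly}(\log N,1/\varepsilon)$ [19, 21]. On one qubit it is the Hadamard gate. On a zero register it has the same effect as a Hadamard gate on every qubit.

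***Hadamard Tests.*** To test a unitary $V$, apply a Hadamard gate to a fresh qubit, apply $V$ under its control, and apply a second Hadamard gate. On a state $\psi$, the qubit reads $1$ with probability $\|V\psi-\psi\|^2/4$. If $V\psi=\psi$, the state is unchanged.

***Complexity.*** QCMA is the class of promise problems with polynomial-size classical witnesses and polynomial-time bounded-error quantum verifiers [4]. It is contained in PSPACE. Since Hadamard and Toffoli gates are universal [3], the following problem is QCMA-complete. Given a circuit of these gates with fixed ancilla values, decide whether some basis input is accepted with probability at least $2/3$, or all are accepted with probability at most $1/3$.

***Harmonic Analysis.*** The Fejér kernel $K_T(u)=\sin^2(\pi Tu)/(T\sin^2\pi u)$ is a nonnegative trigonometric polynomial of degree less than $T$ and mean $1$. It satisfies $K_T(u)\le 1/(4T\|u\|^2)$, and $K_T(u)\ge T/3$ when $\|u\|\le 1/(2T)$. We also use the irreducibility of the Schrödinger representation: a bounded operator on $L^2(\mathbb R^k)$ that commutes with all translations and modulations is a scalar [15, Ch. 1].

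## 3 Design Principles: Words, Types, and Similarity

Our running example is phase estimation on a register $x$ that starts at zero:

$$x\leftarrow \mathtt{QFT};\quad \tau\leftarrow U^{x};\quad x\leftarrow \mathtt{QFT}^{-1};\quad u\leftarrow\mathtt{measure}(x).\tag{1}$$

### 3.1 Words and Moduli

On an eigenvector of $U$ with eigenvalue $\omega(\theta)$, the second statement is the phase $\omega(\theta x)$. We treat the leading digits of $\theta$ as one more classical input. The program then becomes a fixed circuit on *words*, which hold residues modulo $N=2^n$. This circuit makes sense for every modulus $N$, and moduli that are not powers of two will give us short counterexamples.

### 3.2 Two Types of Linear Expression

A comparison of words is a combination of sawtooth functions:

$$[x<y]=\{(x-y)/N\}-\{x/N\}+\{y/N\}.\tag{2}$$

The sawtooth has a jump, so trigonometric polynomials cannot approximate it uniformly. Now consider a state prepared from a basis state by adders and QFTs. In such a state, each linear expression either has a known value or is equidistributed. These cases resemble Qafny's types $\mathtt{Nor}$ and $\mathtt{Had}$.

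In the first case, a classical inequality tells us on which side of the jump we are. In the second, the jump carries little probability, so a trigonometric polynomial is accurate enough. Each term of that polynomial produces another state of the same kind, and we can repeat the argument.

### 3.3 Similar Inputs

It follows that a program can learn little about a large input $a$. It can see small linear inequalities, residues modulo one fixed number, and the leading digits of $a_i/N$ and of certain phases quadratic in $a$. We call inputs *similar* if they agree on these data. We will prove that similar inputs have nearly equal error, and that every input is similar to a small one.

## 4 Formalism

### 4.1 Syntax

A program has one parameter $n\ge1$, and $N=2^n$. Its variables are *words* of $n$ qubits and single *qubits*. A *locus* $\kappa$ is a nonempty list of distinct variables, least significant first. It has a total width $|\kappa|$ and holds an integer in $[0,2^{|\kappa|})$. Thus registers of widths such as $n$ and $2n+3$ can occur together.

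$$
\begin{array}{llcl}
\text{Term}&\ell&::=&\kappa\ \mid\ N^j\ \mid\ c\cdot\ell\ \mid\ \ell+\ell\\
\text{Guard}&b&::=&\ell<\ell\ \mid\ d\text{ divides }\ell\ \mid\ \neg b\ \mid\ b\wedge b\\
\text{Statement}&e&::=&\mathtt{skip}\ \mid\ e;e\ \mid\ \kappa\leftarrow\mathtt{QFT}^{\pm1}\ \mid\ \kappa\leftarrow\kappa+\lfloor\ell/d\rfloor\\
&&\mid&\tau\leftarrow U_i^{\pm\kappa}\ \mid\ \mathtt{if}\ (b)\ e\ \mid\ u\leftarrow\mathtt{measure}(\kappa)
\end{array}
$$

The integers $c$ and $d\ge1$ are written in binary, and $j\ge0$ in unary. We impose the usual side conditions:

- A term added to $\kappa$ mentions no variable of $\kappa$.
- The body of a conditional contains no measurement and assigns to no variable of its guard.
- A measurement outcome $u$ is a fresh locus that may afterwards be read but not assigned.

### 4.2 Semantics and Specifications

Addition and QFT on $\kappa$ are modulo $2^{|\kappa|}$. A conditional applies its body on the subspace where its guard holds. The symbols $U_1,\dots,U_l$ denote commuting unitaries on a separate finite-dimensional target $\tau$. The statement $\tau\leftarrow U_i^{\pm\kappa}$ maps $|x\rangle\otimes\psi$ to $|x\rangle\otimes U_i^{\pm x}\psi$.

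One derived statement will be useful:

$$\mathtt{Ph}(\kappa,\ell)\;=\;\big(\kappa\leftarrow\mathtt{QFT}^{-1};\ \kappa\leftarrow\kappa+\ell;\ \kappa\leftarrow\mathtt{QFT}\big).$$

It multiplies each basis state by $\omega(\kappa\ell/2^{|\kappa|})$.

We start $\tau$ in a joint eigenvector with eigenvalues $\omega(\theta_i)$, where $\theta_i\in[0,1)$. Programs are block diagonal in a joint eigenbasis, so any other target state gives a mixture of the resulting outcome distributions.

Specifications refer to the phases through read-only *ghost loci* $g_i=\lfloor2^w\theta_i\rfloor$. The ghosts have a common width $w$. Each has at least as many words, and at least as many qubits, as every exponent $\kappa$ in the program.

**Definition 1 (Error of a triple).** A triple $\mathcal T=\{P\}\,e\,\{Q\}$ consists of a statement and two guards. An *input of width $n$* is a basis state of the variables, together with phases $\theta$, that satisfies $P$. Its *error* is the probability that measuring all variables after $e$ falsifies $Q$. Let $\mathrm{err}_n(\mathcal T)$ be the supremum of these errors, or $0$ if there is no input. Let $\mathrm{err}(\mathcal T)=\sup_n\mathrm{err}_n(\mathcal T)$.

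### 4.3 Metatheory

**Theorem 2 (Cutoff).** *There is a polynomial $\chi$ such that, for every triple $\mathcal T$ of size $s$ and every $\varepsilon\in(0,1)$,*

$$\mathrm{err}(\mathcal T)\le\varepsilon+\max\big\{\mathrm{err}_n(\mathcal T): n\le 2^{\chi(s)}+\chi(s)\log_2(2/\varepsilon)\big\}.$$

*Hence $\mathrm{err}(\mathcal T)$ is computable to any precision. Moreover, there is an integer $\Pi$, computable from $\mathcal T$ alone, such that $|\mathrm{err}_n-\mathrm{err}_{n'}|\le\varepsilon$ whenever $n\equiv n'\pmod \Pi$ and $n,n'\ge \chi(s)\log_2(2/\varepsilon)$.*

An exponential term is necessary. The triple $\{3^jx=N-1\}\ \mathtt{skip}\ \{0<0\}$ has size $O(j)$ and first fails at $n=2\cdot3^{j-1}$.

**Theorem 3 (Complexity).** *Given a triple and rationals $\alpha<\beta$ with an inverse-polynomial gap, distinguishing $\mathrm{err}(\mathcal T)\le\alpha$ (yes) from $\mathrm{err}(\mathcal T)\ge\beta$ (no) is coQCMA-complete.*

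Define $\mathrm{err}^{\mathtt{EN}}$ like $\mathrm{err}$, but allow every superposition of basis states satisfying $P$. This corresponds to quantifying over values of Qafny's type $\mathtt{EN}$. Define $\mathrm{err}^{\mathrm{nc}}$, for triples that do not mention ghosts, by keeping basis inputs but allowing arbitrary finite-dimensional unitaries $U_i$ and arbitrary target states.

**Theorem 4 (Undecidability).** *The following problems are $\Pi^0_1$-hard:*

1. *deciding whether $\mathrm{err}(\mathcal T)\le1/2$;*
2. *distinguishing $\mathrm{err}^{\mathtt{EN}}(\mathcal T)\le1/3$ from $\mathrm{err}^{\mathtt{EN}}(\mathcal T)=1$;*
3. *distinguishing $\mathrm{err}^{\mathrm{nc}}(\mathcal T)\le1/3$ from $\mathrm{err}^{\mathrm{nc}}(\mathcal T)=1$.*

*Parts 1 and 2 hold for programs without unknown unitaries.*

Section 5 proves Theorems 2 and 3. Section 6.2 proves Theorem 4.

## 5 Compilation and the Decision Procedure

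### 5.1 Translation from Programs to Word Circuits

A *word circuit* acts on some qubits and on $k\ge1$ words $x_1,\dots,x_k\in[0,N)$, where $N\ge2$ is now any integer. It uses the following gates, each optionally controlled by other qubits.

1. Hadamard and NOT gates on a qubit.
2. The additions $x_i\leftarrow x_i\pm x_j$ for $i\ne j$ and $x_i\leftarrow x_i\pm1$, and $\mathtt{QFT}^{\pm1}$ on a word, all modulo $N$.
3. The comparator $q\leftarrow q\oplus[x_i<x_j]$.
4. The radix conversion $\mathtt{rot}_d$, for $d\ge 2$, and its inverse. It acts on a word $x$ and on $\lceil\log_2d\rceil$ qubits holding a number $r$. If $r<d$, it maps $(x,r)$ to the pair $(x',r')$ with $dx+r=x'+Nr'$. Otherwise it does nothing.
5. The *twiddle* phase $\omega(\lambda N^{-j}yy')$, where $\lambda\in[-1,1]$, $j\ge0$, and $y,y'\in\{1,x_1/N,\dots,x_k/N\}$.

The size $|\mathcal C|$ counts variables and gates, with $d$ in binary and $j$ in unary. It ignores the real constants $\lambda$.

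An *instance* is a pair $(N,a)$ with $a\in\{0,\dots,N-1\}^k$. We write $\Pr(N,a,z)$ for the probability that a designated output qubit reads $1$ when the words start at $a$ and the qubits at $z$.

**Lemma 5 (Compilation).** *From a triple one can construct, in polynomial time, a word circuit $\mathcal C_\rho$ with designated scratch variables. It depends on $\rho\in[0,1)^l$ only through its twiddle constants, each of which has the form $\pm2^{-j}$ or $\pm2^{-j}\rho_i$. For every $n$, $\mathrm{err}_n$ is the supremum of $\Pr_\rho(2^n,a,z)$ over all $\rho$ and all $(a,z)$ whose scratch variables are zero.*

The proof uses standard reversible arithmetic and is given in Appendix A.

### 5.2 Translation from Word Circuits to Combs

We embed words in a space on which division by a constant is unitary. A *comb* is a finite linear combination of the tempered distributions $\sum_{m\in\mathbb Z^k}\delta_{x+dm}$, where $x\in\mathbb Q^k$ and $d\in\mathbb Q_{>0}$. Writing $f(x)$ for the mass of $f$ at $x$, set

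$$\langle f,g\rangle=N^k\lim_{X\to\infty}X^{-k}\sum_{x\in[0,X)^k}\overline{f(x)}g(x).$$

We work in the Hilbert completion. The combs $|a\rangle=\sum_m\delta_{a+Nm}$ for $a\in\{0,\dots,N-1\}^k$ are orthonormal. We identify their span with the state space of the words.

***Basic Operators.*** For $v=(p,q)\in\mathbb Q^{2k}$ and $G\in GL_k(\mathbb Q)$, define unitaries

$$W(v)\delta_x=\omega\Big(\frac{q\cdot x+q\cdot p/2}{N}\Big)\delta_{x+p},\qquad L_G\delta_x=|\det G|^{1/2}\delta_{Gx}.$$

Let $F_i$ be the Fourier transform of distributions in coordinate $i$, with kernel $N^{-1/2}\omega(xy/N)$. In that coordinate, Poisson summation gives

$$\sum_m\delta_{x+dm}\ \longmapsto\ \frac{\sqrt N}{d}\sum_j\omega(xj/d)\,\delta_{jN/d}.$$

Both sides have squared norm $N/d$, and distinct classes of $x$ modulo $d$ have orthogonal images. Any finite set of combs has a common period $d$, so $F_i$ is unitary. Taking $d=N$ shows that $F_i$ extends the QFT on word $i$.

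Call a product $\Gamma$ of operators $F_i^{\pm1}$ and $L_G$ *Gaussian*. With $[v,v']=q\cdot p'-q'\cdot p$, we have

$$W(v)W(v')=\omega\Big(\frac{[v,v']}{2N}\Big)W(v+v'),\qquad \Gamma W(v)\Gamma^{-1}=W(\sigma_\Gamma v).\tag{3}$$

Here $\sigma_\Gamma$ is a rational symplectic matrix that does not depend on $N$. For $L_G$ it maps $(p,q)$ to $(Gp,G^{-\mathsf T}q)$. For $F_i$ it maps $(p_i,q_i)$ to $(-q_i,p_i)$.

***Displacements.*** A *displacement* is an expression

$$V=\omega(c_0/N+c_1+c_2N)\,W(v_0+Nv_1)$$

whose rational data $c_i,v_i$ do not depend on $N$. Its *height* is the maximum of the numbers $|v_i|_\infty$ and $|c_i|^{1/2}$. It is *$\Delta$-integral* if $\Delta v_i$ and $2\Delta^2c_i$ are integral. By (3), the $\Delta$-integral displacements form a group.

For a unitary $V$, define the *sawtooth* $\mathsf s(V)$ by applying the function $\omega(u)\mapsto\{u\}$ to $V$. It is a contraction. A *moment* is an expression

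$$\mathfrak m(N,a)=\langle a|\,\Gamma\,V_0\,\mathsf s(V_1)^{r_1}\cdots\mathsf s(V_m)^{r_m}\,|a\rangle,\tag{4}$$

with $\Gamma$ Gaussian, displacements $V_j$, and integers $r_j\ge1$. Its *weight* is $\max(1,r_1,\dots,r_m)$.

**Lemma 6 (Moment expansion).** *From a word circuit $\mathcal C$ one can compute, in polynomial time, an integer $\Delta$ independent of the twiddle constants with the following property. For every $z$,*

$$\Pr(N,a,z)=\sum_\iota\gamma_\iota\mathfrak m_\iota(N,a),\qquad \sum_\iota|\gamma_\iota|\,\mathrm{weight}(\mathfrak m_\iota)\le\Delta,$$

*where the $\gamma_\iota$ do not depend on $(N,a)$. Every moment has $m\le6|\mathcal C|$. Its displacements are $\Delta$-integral and have height at most $\Delta$. The entries of its matrix $\sigma_\Gamma$ lie in $\Delta^{-1}\mathbb Z\cap[-\Delta,\Delta]$.*

*Proof.* We write each gate, on the span of the $|a\rangle$, as a sum of qubit matrices tensored with products of Gaussians, displacements, and sawtooth powers. Gates of kinds 1 and 2 already have this form. For comparators we use (2) and the fact that $\mathsf s(W(0,h))$ multiplies by $\{h\cdot x/N\}$.

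For $\mathtt{rot}_d$, work in the affected coordinate and put $Y=W(0,1/d)$. The operator

$$I_{r'}=\tfrac1d+\mathsf s\big(\omega(-\tfrac{r'+1}{d})Y\big)-\mathsf s\big(\omega(-\tfrac{r'}d)Y\big)$$

multiplies by the indicator of $(x\bmod dN)\in[Nr',N(r'+1))$. Hence the block of $\mathtt{rot}_d$ from $r$ to $r'$ is

$$R_{r'r}=d^{-1/2}\sum_{j=0}^{d-1}W(jN,0)\;I_{r'}\;W(r,0)\,L_d.$$

Its adjoint sends $|x'\rangle$ to the unit comb on $(x'+Nr'-r)/d+N\mathbb Z$. The blocks of $\mathtt{rot}_d^{-1}$ are therefore $d^{-1}\sum_{j<d}W(0,jN)R_{r'r}^\dagger$, since this average discards the combs that are not supported on integers.

For a twiddle, use $1/N=\mathsf s(\omega(1/N))$ and expand the exponential series. Its $t$-th term has a coefficient of modulus at most $(2\pi)^t/t!$. It has at most three sawtooth powers, with exponents at most $(j+1)t$. Controls add an identity term and change only the qubit matrices.

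Now expand $\langle a,z|\mathcal C^{-1}\Pi_{\rm out}\mathcal C|a,z\rangle$, where $\Pi_{\rm out}$ projects the output qubit onto $1$. The weighted sum of coefficients is bounded by a product over the gates, so it is at most $2^{\mathrm{poly}(|\mathcal C|)}$. In each term, move the Gaussians and then the bare displacements to the left by (3). This gives (4). Let $\Delta_0$ be twice the product of all divisors $d$ in $\mathcal C$. A sufficiently large power of $\Delta_0$, with polynomial exponent, clears all denominators and bounds all heights and the weighted sum. Take this power as $\Delta$. ∎

### 5.3 The Transfer Theorem

**Definition 7 (Similar instances).** Instances $(N,a)$ and $(N',a')$ are *$(D,B)$-similar* if $N,N'\ge B$ and the following hold.

- **(S1)** The numbers $h\cdot a+h_0N+c$ and $h\cdot a'+h_0N'+c$ have the same sign in $\{-,0,+\}$, for all integral $h,h_0,c$ with $|h|_\infty,|h_0|\le D$ and $|c|\le B$.
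- **(S2)** $a\equiv a'$ and $N\equiv N'$ modulo $D$.
- **(S3)** For all $i,j$,
$$\Big|\frac{a_i}{N}-\frac{a_i'}{N'}\Big|\le\frac1B,\qquad\Big\|\frac{a_ia_j}{DN}-\frac{a_i'a_j'}{DN'}\Big\|\le\frac1B.$$

**Theorem 8 (Transfer).** *From a word circuit one can compute, in polynomial time, integers $D$ and $C$ independent of the twiddle constants such that, for all $B\ge1$, all $z$, and all $(D,B)$-similar instances,*

$$|\Pr(N,a,z)-\Pr(N',a',z)|\le C B^{-1/24}.$$

Take $\Delta$ from Lemma 6, and set

$$J=2\Delta^2,\qquad D=8k\Delta^4,\qquad T=\lfloor B^{1/3}\rfloor.$$

The notation $O^*$ hides a factor $2^{\mathrm{poly}(|\mathcal C|)}$, for a universal polynomial. We may assume that $T$ exceeds any given bound $O^*(1)$, since otherwise we can enlarge $C$ to make the theorem trivial. In particular, $J\le T$, $T\Delta^2<B$, and the integers of size $O^*(T)$ below are at most $B$. Fix two similar instances.

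**Lemma 9 (Removing a sawtooth).** *Let $V$ and $R$ be $\Delta$-integral displacements of heights at most $\Delta$ and $O^*(T)$, respectively, and let $r\ge1$. There is one Laurent polynomial $\phi$, of degree at most $T$ and with coefficients of total modulus at most $\Lambda=J+2+\ln T$, such that at both instances*

$$\big\|\big(\mathsf s(V)^r-\phi(V)\big)R|a\rangle\big\|=O^*(rT^{-1/4}).$$

*Proof.* Let $f(u)=\{u\}^r$. Let $\mu$ be the spectral measure of $V$ in the state $R|a\rangle$, viewed on $\mathbb R/\mathbb Z$. We must approximate $f$ in $L^2(\mu)$. Write $v_i=(p_i,q_i)$ for the vectors of $V$.

*Case 1: $p_0\ne0$.* The expectation of $V^t$ in $R|a\rangle$ is a multiple of $\langle a|V^t|a\rangle$. This vanishes unless $t(p_0+Np_1)\in N\mathbb Z^k$, which implies $t\Delta p_0\in N\mathbb Z^k$. For $0<|t|\le T$ that is impossible, because $T\Delta^2<N$. Hence every translate of $K_T$ has $\mu$-integral $1$, and

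$$\mu(I)\le 3/T\quad\text{for every arc } I \text{ of length } 1/T.\tag{5}$$

Take $\phi=f*K_T$, which has values in $[0,1]$. Since $f$ has total variation $2$ on the circle, $|\hat f(t)|\le1/(\pi|t|)$ for $t\neq0$. The coefficients of $\phi$ therefore have total modulus at most $2+\ln T$.

Put $\eta=T^{-1/2}$. Where $\|u\|>\eta$, we have $|f-\phi|\le r\eta+1/(2T\eta)\le2r\eta$. The rest of the circle has measure at most $9\eta$ by (5). So the error is at most $4rT^{-1/4}$ at either instance.

*Case 2: $p_0=0$.* Then $V^J$ translates by a vector in $2N\mathbb Z^k$, and the definition of $W$ gives

$$V^J|a\rangle=\omega\big((Jq_0\cdot a+Jc_0)/N\big)|a\rangle.$$

If $R$ has vector $w_0+Nw_1$, then (3) gives $V^JR=\omega(J[v_0,w_0]/N)RV^J$. Thus

$$V^JR|a\rangle=\omega\big((h\cdot a+c)/N\big)R|a\rangle,$$

where $h$ and $c$ are integral and the same at both instances, $|h|_\infty\le J\Delta$, and $|c|=O^*(T)$.

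The integer part of $(h\cdot a+c)/N$ has modulus at most $kJ\Delta+1<D$. By (S1), it is the same at both instances. By (S3), the fractional parts $u$ and $u'$ then satisfy $|u-u'|=O^*(1/T)$.

At the first instance, $\mu$ is supported on the points $(u+j)/J$ for $0\le j<J$. Let $\phi$ interpolate $f$ at these points, using the frequencies $0,\dots,J-1$. By discrete Fourier inversion, each coefficient has modulus at most $1$. The error at the first instance is zero. At the second, the support is contained in the points $(u'+j)/J$. On $[0,1)$, the function $f-\phi$ is $(r+2\pi J^2)$-Lipschitz, so the error there is $O^*(r/T)$. ∎

**Lemma 10 (Gaussian overlaps).** *Let $\Gamma$ be as in Lemma 6, and let $R$ be a $\Delta$-integral displacement of height $O^*(T)$. The values of $\langle a|\Gamma R|a\rangle$ at the two instances differ by $O^*(T^{-1/2})$.*

*Proof.* Since $\sigma_\Gamma$ is symplectic, its inverse has the same entries up to sign and position. Suppose first that $\sigma_\Gamma^{-1}(0,\mathbf e_j)$ has a nonzero $p$-component for some unit vector $\mathbf e_j$. Put $Z=W(0,\mathbf e_j)$. Then $\Gamma^{-1}Z\Gamma$ falls under Case 1 above. By (5), each eigenspace of $Z$ has probability at most $3/T$ in the state $\Gamma R|a\rangle$. Since $|a\rangle$ is an eigenvector of $Z$, both overlaps have modulus at most $\sqrt{3/T}$.

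Otherwise $\sigma_\Gamma$ preserves the subspace $p=0$. It then has the form

$$(p,q)\mapsto\big(Gp,\ G^{-\mathsf T}(q+Sp)\big)$$

with $S$ symmetric. The matrices $\Delta G$ and $\Delta^2S$ are integral, and $G$, $G^{-1}$, and $S$ have entries $O^*(1)$. Let $X_S$ be multiplication by $\omega(x^{\mathsf T}Sx/2N)$. We claim that

$$\Gamma=\gamma L_GX_S,\qquad\text{with }|\gamma|=1\text{ and }\gamma\text{ independent of }N.\tag{6}$$

All these operators act continuously on tempered distributions and unitarily on $L^2(\mathbb R^k)$, where (3) holds for real $v$. The operator $(L_GX_S)^{-1}\Gamma$ commutes with every $W(v)$. It is therefore a scalar on $L^2$, and by density also on distributions. The dilation $x\mapsto x/\sqrt N$ conjugates $F_i$, $L_G$, and $X_S$ to the same operators with $N=1$. So the scalar does not depend on $N$, which proves (6).

Let $R$ have constants $c_i$ and vector $(p,q)=(p_0+Np_1,\,q_0+Nq_1)$. By (6),

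$$\langle a|\Gamma R|a\rangle=\gamma|\det G|^{-1/2}\operatorname*{mean}_{m\in\mathbb Z^k}\ \big[G(a+Nm+p)-a\in N\mathbb Z^k\big]\ \omega\big(\Phi(a+Nm)\big),$$

where the summand is periodic in $m$ and

$$\Phi(x)=\frac{c_0}N+c_1+c_2N+\frac{q\cdot x+q\cdot p/2+(x+p)^{\mathsf T}S(x+p)/2}{N}.$$

The prefactor is $O^*(1)$ and is the same at both instances. We compare the summands for each $m$.

After multiplication by $\Delta^2$, each coordinate of the bracketed condition reads $h\cdot a+c+h_1N\in\Delta^2N\mathbb Z$. The coefficients are integers independent of the instance, with $|h|_\infty\le2\Delta^3$ and $|c|=O^*(T)$. The condition says that $h\cdot a+c+h_0N=0$ for some $h_0\equiv h_1\pmod{\Delta^2}$. Such an $h_0$ must satisfy $|h_0|\le D$, so the brackets agree by (S1).

For the phase, expand

$$\Phi(a+Nm)=\Phi_2(a)/N+\Phi_1(a)+\Phi_0N.$$

Here $\Phi_j$ has degree at most $j$ and coefficients in $(2\Delta^4)^{-1}\mathbb Z$. By (S2), the last two terms agree modulo $1$ at the two instances. The polynomial $\Phi_2$ does not depend on $m$ and has coefficients $O^*(T^2)$. By (S3), the first terms agree modulo $1$ up to $O^*(T^2/B)=O^*(1/T)$. ∎

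*Proof of Theorem 8.* Consider a moment (4) of weight $r$. Apply Lemma 9 to its rightmost sawtooth, then to the next sawtooth in each resulting term, and so on. After $j$ steps we have a linear combination of vectors $R|a\rangle$ whose coefficients have total modulus at most $\Lambda^j$. The coefficients and displacements are the same at both instances. Each $R$ is a product of powers $V_i^{t_i}$ with $|t_i|\le T$, so it is $\Delta$-integral and has height $O^*(T)$.

The factors not yet processed are contractions, so the total error is $O^*(rT^{-1/4}\Lambda^m)$. Applying Lemma 10 to every final term gives

$$|\mathfrak m(N,a)-\mathfrak m(N',a')|=O^*(rT^{-1/4}\Lambda^m).$$

For $m\ge1$ we have $\ln T\le8mT^{1/(8m)}$, and hence

$$\Lambda^m\le(J+2+8m)^mT^{1/8}=O^*(T^{1/8}).$$

Summing over the expansion of Lemma 6 gives $O^*(T^{-1/8})=O^*(B^{-1/24})$. ∎

### 5.4 Small Similar Instances

Fix $k$, $D$, and $B$. A bound is *small* if it is at most $(2D)^{\mathrm{poly}(k)}$ and does not depend on $B$. It is *moderate* if it is at most $(2DB)^{\mathrm{poly}(k)}$. All bounds below can be computed in time $\mathrm{poly}(k,\log 2DB)$.

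We need a standard equidistribution fact, proved in Appendix B.

**Lemma 11 (Density).** *Let $0<\eta\le1/2$ and $N\ge(2/\eta)^{\mathrm{poly}(m)}$, for a suitable universal polynomial. For all real $u_i$ and $\varphi_{ij}$ with $1\le i\le j\le m$, there is $t\in\mathbb Z^m$ such that $|t_i/N-u_i|\le\eta$ and $\|t_it_j/N-\varphi_{ij}\|\le\eta$.*

**Proposition 12 (Changing the modulus).** *There are a small $E_0$, a moderate power of two $N_0\ge E_0$, and a polynomial-time checkable notion of certificate with the following properties.*

1. *For every instance $(N,a)$ with $N\ge N_0$ there is a positive integer $E\le E_0$ as follows. For every $N'\ge N_0$ with $N'\equiv N\pmod E$, there is a similar instance $(N',a')$ such that $(N',a',E)$ has a certificate of length $\mathrm{poly}(k,\log DBN')$.*
2. *If $(N,a)$ is an instance and $(N,a,E)$ has a certificate, then for every $N'\ge N_0$ with $N'\equiv N\pmod E$ there is a similar instance $(N',a')$.*

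*Proof.* We choose $N_0\ge B$ last, so that it meets all the moderate lower bounds that arise. A *form* is an expression $\ell(a,N)=h\cdot a+h_0N$ with integer coefficients of modulus at most $D$.

***Charts.*** A chart consists of a matrix $A\in\mathbb Z^{k\times m}$ with $m\le k$, vectors $f,b\in\mathbb Z^k$, an integer $\delta\ge1$, and an integer $b_0\in[0,E)$, where $E=D\delta^2$. We require $\delta$ and the entries of $A$ and $f$ to have modulus at most $k!D^k$, so $E\le E_0:=D(k!D^k)^2$. We also require $b$ to obey a moderate bound, which the construction for part 1 will supply. The points of the chart are

$$a=b+D\delta(At+f\nu),\qquad N=b_0+E\nu\qquad(t\in\mathbb Z^m,\ \nu\in\mathbb Z).$$

Put $u=t/N$, $y=At$, and $\tilde b=\delta b-b_0f$. Then $a=D\delta y+(Nf+\tilde b)/\delta$. For every form,

$$\delta\,\ell(a,N)=h\cdot\tilde b+N\tilde\ell(u),\qquad \tilde\ell(u):=E\,h\cdot Au+h\cdot f+h_0\delta.\tag{7}$$

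The affine function $\tilde\ell$ has integer coefficients bounded by a small $H\ge2$. Expanding a product gives, modulo $1$,

$$\frac{a_ia_j}{DN}\equiv\frac{Ey_iy_j+y_i\tilde b_j+y_j\tilde b_i}{N}+\frac{\tilde b_i\tilde b_j}{EN}+\frac{b_0f_if_j+f_i\tilde b_j+f_j\tilde b_i}{E}.\tag{8}$$

The first numerator is an integer polynomial in $t$ with moderate coefficients, and the last term is constant.

Any two points of a chart satisfy (S2). By (7) and (8), there is $\eta\le1$, with $1/\eta$ moderate, such that two points with $N,N'\ge N_0$ satisfy (S3) whenever

$$|u-u'|_\infty\le\eta,\qquad\|t_it_j/N-t'_it'_j/N'\|\le\eta\ \text{ for all }i,j.\tag{9}$$

A form with $\tilde\ell=0$ is constant on the chart. For (S1), it therefore suffices that every other form has the same sign and modulus greater than $B$ at the two points.

***Anchors and Certificates.*** Set $\gamma=\eta/(8(k+1)!H^k)$. Let $Y$ be the least power of two greater than $kH/\gamma$, and set $\eta'=Y^{-k}/(2kH)$. Then $Y>H$, $Y>8/\eta$, and $\eta'\le\eta/2$.

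An *anchor* is a point $u^*\in\mathbb Q^m$ whose $i$-th coordinate is an odd multiple of $Y^{-i}$. No nonzero $\tilde\ell$ vanishes at an anchor. This is clear if $\tilde\ell$ is constant. Otherwise let $i$ be the last coordinate with a nonzero coefficient. Modulo $Y$, the integer $Y^i\tilde\ell(u^*)$ is an odd multiple of that coefficient, and so is nonzero.

Thus $|\tilde\ell(u^*)|\ge Y^{-k}$. Within distance $\eta'$ of $u^*$, the function $\tilde\ell$ keeps its sign and has modulus at least $Y^{-k}/2$. By (7), we obtain:

> $(*)$ If $N\ge N_0$, $|u-u^*|_\infty\le\eta'$, and $\tilde\ell\ne0$, then $\ell(a,N)$ has the sign of $\tilde\ell(u^*)$ and modulus greater than $B$.

A *certificate* for $(N,a,E)$, where $N\ge N_0$, consists of a chart with $D\delta^2=E$, coordinates $(t,\nu)$ of $(a,N)$ in that chart, and an anchor within $\eta'$ of $t/N$. It can be checked in polynomial time.

***Part 2.*** By Lemma 11, choose $t'$ so that $t'/N'$ is within $\eta'$ of the anchor and each $t_i't_j'/N'$ is within $\eta'$ of $t_it_j/N$ modulo $1$. Put $\nu'=(N'-b_0)/E$. The resulting point $(a',N')$ satisfies (9), and $(*)$ applies to both points. So (S1)–(S3) hold. In particular, (S1) gives $0\le a_i'<N'$.

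***Part 1: Finding a Chart.*** Let $B_j=B\Theta^j$, for a small $\Theta$ chosen below. Let $\mathcal L_j$ be the span of the forms with $|\ell(a,N)|\le B_j$. These spaces increase and have dimension at most $k+1$, so $\mathcal L_j=\mathcal L_{j+1}$ for some $j\le k+1$. Choose a basis of $\mathcal L_j$ among the forms with $|\ell(a,N)|\le B_j$.

The $h$-parts of these basis forms are independent. Otherwise Cramer's rule would express a nonzero integer multiple of $N$ as a combination of their values with small coefficients. That would contradict $N\ge N_0$.

Let $\delta$ be the modulus of a nonzero maximal minor of the $h$-parts, with $\delta=1$ if the basis is empty. Renumber the coordinates so that those outside the minor are $a_1,\dots,a_m$. By Cramer's rule, the common kernel of $\mathcal L_j$ is

$$\big\{(x,x_0):\delta x=A(x_1,\dots,x_m)+fx_0\big\},$$

where $A$ and $f$ are integral and satisfy the bounds for a chart.

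Set $t_i=\lfloor a_i/E\rfloor$ and $\nu=\lfloor N/E\rfloor$. The vector $(D\delta(At+f\nu),E\nu)$ lies in this kernel. Subtract it from $(a,N)$, and call the difference $(b,b_0)$. Then $b_0,b_1,\dots,b_m\in[0,E)$, and the basis forms have modulus at most $B_j$ at $(b,b_0)$. By Cramer's rule again, $b$ and $\tilde b$ are bounded by $B_j$ times a small factor that does not depend on $\Theta$.

We can therefore fix a small $\Theta$ such that $B_{j+1}\ge B+|h\cdot\tilde b|$ for every form. This also supplies the moderate bound on $b$. If $\tilde\ell\ne0$, then $\ell\notin\mathcal L_j=\mathcal L_{j+1}$, so $|\ell(a,N)|>B_{j+1}$. By (7), the value $\ell(a,N)$ then has the same nonzero sign as $\tilde\ell(u)$.

***Part 1: Finding an Anchor.*** Consider the points of $(-1,2)^m$ at which every nonzero $\tilde\ell$ has the same sign as at $u$. They form an open polytope containing $u\in[0,1)^m$. Let $\bar u$ be the centroid of $m+1$ affinely independent vertices of its closure. Each vertex has a common denominator at most $m!H^m$, and a nonzero $\tilde\ell$ cannot vanish at all of them. Hence $\tilde\ell(\bar u)$ has the required sign and modulus at least $1/((k+1)!H^k)$.

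The point $u+(\eta/8)(\bar u-u)$ is within $\eta/4$ of $u$ and has all the required signs with margin $\gamma$. Choose an anchor $u^*$ within $1/Y$ of it. This anchor has the same signs and lies within $\eta/2$ of $u$.

Now choose $t'$ and $\nu'$ as in part 2. Condition (9) holds, and $(*)$ gives (S1). The chart, the coordinates $(t',\nu')$, and $u^*$ form the required certificate. ∎

### 5.5 The Cutoff and the Verifier

Compile the triple by Lemma 5, and take $D$ and $C$ from Theorem 8. Given $\varepsilon$, put $B=\lceil(C/\varepsilon)^{24}\rceil$. For equal $z$ and $\rho$, similar instances then have probabilities within $\varepsilon$. They also have the same zero coordinates, so similarity keeps scratch words at zero. In Proposition 12, write $N_0=2^{n_0}$. Then

$$n_0\le\mathrm{poly}(s)\log_2(2/\varepsilon),\qquad E_0\le2^{\mathrm{poly}(s)},$$

and $E_0$ does not depend on $\varepsilon$. For $E\le E_0$, the sequence $2^n\bmod E$ is periodic from $n_0$ on, with period at most $E_0$. Finally, $\Pr_\rho$ is $4\pi|\mathcal C|$-Lipschitz in $\rho$.

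*Proof of Theorem 2.* Take an input of width $n\ge n_0$, and take $E$ from Proposition 12(1). Some $n'\in[n_0,n_0+E_0)$ satisfies $2^{n'}\equiv2^n\pmod E$. So there is an input of width $n'$ whose error is at least the original error minus $\varepsilon$, unless that difference is nonpositive. This proves the cutoff.

The same argument works for every $n'\ge n_0$ congruent to $n$ modulo $\Pi=E_0!$. Exchanging $n$ and $n'$ proves the last assertion. Each $\mathrm{err}_n$ can be approximated by enumerating the basis states and a grid of values $\rho$, which proves computability. ∎

*Proof of Theorem 3.* Put $\varepsilon=(\beta-\alpha)/8$. A witness for $\mathrm{err}\ge\beta$ contains an instance $(N,a)$ with $N<N_0+E_0$, qubit values $z$, and a dyadic $\rho$ of polynomial length. Its scratch variables must be zero. If $N$ is not a power of two, the witness must also contain

- an integer $E$ and a certificate for $(N,a,E)$, and
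- an integer $n\in[n_0,n_0+E_0)$, in binary, with $2^n\equiv N\pmod E$.

The verifier checks these conditions classically. It then runs $\mathcal C_\rho$ at modulus $N$ repeatedly, to estimate $\Pr_\rho(N,a,z)$ within $\varepsilon/2$. This takes quantum polynomial time because $N$ has polynomially many bits. The verifier accepts if the estimate exceeds $\alpha+3\varepsilon$.

Suppose $\mathrm{err}\ge\beta$. Some input with a short dyadic $\rho$ has error at least $\beta-2\varepsilon$. If its width is below $n_0$, it is already a witness. Otherwise Proposition 12(1) gives a witness with $N\in[N_0,N_0+E_0)$ and probability at least $\beta-3\varepsilon=\alpha+5\varepsilon$.

Suppose $\mathrm{err}\le\alpha$. A witness whose modulus is a power of two has probability at most $\alpha$. By Proposition 12(2), any other valid witness is similar to an instance with modulus $2^n$, so its probability is at most $\alpha+\varepsilon$.

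For hardness, a Hadamard–Toffoli circuit is a program on qubits. Let the precondition fix its ancillas, and let the postcondition say that it rejects. The error of this triple is the circuit's maximum acceptance probability over basis inputs. ∎

## 6 Case Studies

### 6.1 Phase Estimation and Order Finding

In program (1), give the ghost $g$ one more qubit than $x$. Take the precondition $x=0$ and the postcondition

$$2u-g\in\{0,\ 1,\ 1-2^{|x|+1}\}.$$

This is a guard. It says that $u$ is the integer nearest to $2^{|x|}\theta$, modulo $2^{|x|}$. The usual analysis [13] gives $\mathrm{err}=1-4/\pi^2\approx0.595$. The procedure of Theorem 2 can therefore certify $\mathrm{err}<0.6$, for all widths and all $U$, without being given that analysis.

In order finding, $U$ is multiplication by a unit of order $r$. The state $|1\rangle$ is a uniform superposition of eigenvectors with phases $j/r$. The certified triple thus gives probability at least $0.4/r$ for the nearest estimate of each $j/r$. The eigenvector decomposition and the continued-fraction step remain outside the fragment.

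The procedure applies unchanged if we take the median of a fixed number of estimates, add a random offset before rounding, or compare an estimate with a threshold and then uncompute it. Proving a new error bound for such a variant requires no new lemma.

### 6.2 Testing Multiplication with Linear Operations

We now prove Theorem 4. By the Davis–Putnam–Robinson–Matiyasevich theorem [24], it is $\Pi^0_1$-hard to decide that a system of equations of the forms

$$\xi=1,\qquad\xi+\xi'=\xi'',\qquad\xi\xi'=\xi''$$

has no solution in natural numbers. We store the unknowns in read-only words and put the linear equations in the precondition. Let there be $m\ge1$ product equations, and let $M=N^2$. Each residual $\sigma=\xi''-\xi\xi'$ satisfies $|\sigma|<M$, so it vanishes modulo $M$ only if it is zero.

*Proof of Theorem 4(1).* Using $\mathtt{Ph}$ on a two-word scratch locus, we can apply the phases $\omega(\sigma_j/M)$ and $\omega(1/M)$. Run a Hadamard test for each, and toss a fair coin. On heads, declare failure if all $m$ residual tests read $0$. On tails, declare failure if the test of $\omega(1/M)$ reads $1$. The error is

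$$\tfrac12\prod_{j=1}^m\cos^2(\pi\sigma_j/M)+\tfrac12\sin^2(\pi/M).$$

It exceeds $1/2$ exactly when all residuals vanish. ∎

To obtain a constant gap, we give each product equation four two-word loci, $u=(u_1,u_2)$ and $v=(v_1,v_2)$. Put $c=v-\xi u\in\mathbb Z_M^2$. The program never computes $c$, but it can apply the following 17 operators.

- For $1\le j\le7$, the shear $S_j$ adds $3ju_2$ to $u_1$ and $3jv_2$ to $v_1$. It adds $3jc_2$ to $c_1$. The shear $S_j'$ does the same with the coordinates exchanged.
- For $i=1,2$, the operator $Z_i=\mathtt{Ph}(v_i,1);\mathtt{Ph}(u_i,-\xi)$ is the phase $\omega(c_i/M)$.
- The shift $A$ adds $\xi'$ to $u_1$ and $\xi''$ to $v_1$. It adds $\sigma$ to $c_1$.

**Lemma 13 (Multiplication test).** *Fix the values of the unknowns. If $\sigma=0$, all 17 operators fix $\Psi_\xi=M^{-1}\sum_u|u,\xi u\rangle$. If $\sigma\ne0$, then every unit vector, possibly entangled with other registers, is moved by at least $\delta_0=1/200$ by one of them.*

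*Proof.* The state $\Psi_\xi$ is uniform on the set $c=0$, which proves the first assertion.

For the second, suppose that every operator moves $\psi$ by less than $\delta_0$. Let $\mu$ be the distribution of $c$ in $\psi$, with coordinates in $(-M/2,M/2]$. Each shear, and the shift, changes $\mu$ by at most $\delta_0$ in total variation. Also,

$$\delta_0^2>\|Z_i\psi-\psi\|^2\ge16\,\mathbb E_\mu(c_i/M)^2,$$

so $\mu(|c_i|>M/50)<0.004$.

Let $X=\{c\ne0:|c_1|\le|c_2|\le M/50\}$. The shears $S_j$ cause no wraparound on $X$. On $S_jX$, the ratio $c_1/c_2$ lies in $[3j-1,3j+1]$. Hence $X,S_1X,\dots,S_7X$ are disjoint, and $\mu(X)\le1/8+\delta_0$. The same holds with the coordinates exchanged. Therefore

$$\mu(0)\ge1-0.008-2(1/8+\delta_0)>0.7.$$

But the shift moves $0$ to $(\sigma,0)\ne0$, so $\mu(0)\le1/2+\delta_0$. This is a contradiction. ∎

*Proof of Theorem 4(2).* Pad the list of all $17m$ operators with identities until its length is a power of two, at most $34m$. One round selects an operator uniformly and runs its Hadamard test, using fresh qubits. If the unknowns are not a solution, then on every state the test reads $1$ with probability at least $\gamma_0=\delta_0^2/(136m)$.

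Run $\lceil2/\gamma_0\rceil$ rounds, and declare failure if all tests read $0$. The precondition sets the fresh qubits to zero and leaves $u$ and $v$ unconstrained. A solution, together with the states $\Psi_\xi$, has error $1$. Any other value of the unknowns has error at most $\exp(-2)<1/3$. The unknowns are read-only, so their different values do not interfere. If there is no solution, the bound therefore also holds for superpositions of them. ∎

*Proof of Theorem 4(3).* Start with $u=v=0$, and give each product equation two unknown unitaries $U$ and $U'$. Before the tests, apply a QFT to all four loci. Then apply the operator $U^{u_i}U'^{v_i}U^{-u_i}U'^{-v_i}$ for $i=1,2$, followed by inverse QFTs on $v_1$ and $v_2$.

Clock and shift matrices on $\mathbb C^M$ can be chosen with $UU'=\omega(\xi/M)U'U$. For this choice the commutators give the phase $\omega(\xi\,u\cdot v/M)$, and the resulting state is $\Psi_\xi$. So a solution again gives error $1$. If there is no solution, the bound $1/3$ holds whatever state was prepared. ∎

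## 7 Related Work

***Quantum Proof Systems.*** The register-level view, comparison guards, and typed states that guide this paper come from Qafny [22]. Li, Tagba, and Potanin [23] translate Qafny triples into classical Hoare triples over arrays. This transfers the proof obligations but does not decide them. QBricks [10] and the Coq proof of Shor's algorithm [25] establish probability bounds for all sizes with human guidance. These systems cover programs outside our fragment.

***Decision Procedures.*** Abdulla et al. [1, 2] and Chuklanov [12] decide exact properties of circuit families using automata. They handle qubit-by-qubit loops, which we do not. Chuklanov explains why the QFT family has no finite automaton in his model. Govindankutty and Srinivasan [18] check large phase estimation circuits of fixed size. Ross and Wesley [26] prove cutoffs for rotation parameters in a fixed circuit. Hardness results are known for richer languages with unbounded loops or general integer arithmetic [5, 11]. Theorem 4 uses neither feature.

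***Sources of the Techniques.*** Combs and their symplectic transformations appear in the work of Hannay and Berry [20] and of Gottesman, Kitaev, and Preskill [17]. Calcluth, Ferraro, and Ferrini [9] simulate rational symplectic circuits on such states. Expanding non-Clifford operations into sums of stabilizer states is also established [7]. Our additions are the treatment of coherent comparisons and the comparison between different moduli.

Preserving all small linear inequalities while shrinking a vector is the theme of Frank and Tardos [16]. Proposition 12 also preserves quadratic phases and prescribes the new modulus. The disjoint-cones argument in Lemma 13 is the standard argument for relative property (T), as used by Burger [8] and Shalom [28]. We use it here to test multiplication.

## 8 Conclusion and Future Work

For loop-free Fourier programs with linear arithmetic, one width parameter, basis-state inputs, and commuting unknown unitaries, the worst-case error over all widths is computable. With a gap, quantifying over all widths does not raise the complexity of verification. With arbitrary quantum inputs, it makes verification undecidable.

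Our bounds are too large for direct use, and a practical verifier would need to apply Lemma 9 symbolically. We also leave open whether decidability survives the addition of word-wide Hadamard gates on arbitrary states, and whether $\mathrm{err}(\mathcal T)=0$ is decidable in the linear fragment.

## A Proof of the Compilation Lemma

The circuit needs to agree with the program only when $N=2^n$.

***Layouts.*** The gate $\mathtt{rot}_2$ moves a qubit from directly below a word to directly above it, preserving the integer they represent. So quadratically many gates convert between any two arrangements of the same numbers of words and qubits.

For scratch numbers we put the words below the qubits. Polynomially many of each suffice to hold all intermediate values in two's complement. To load a locus, copy its variables, pad it with zeros at the top, and convert its layout. To reduce a scratch number modulo $2^{|\kappa|}$, convert it to a layout whose low part has the shape of $\kappa$.

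***Arithmetic.*** Add and subtract scratch numbers by the school method. The carry of a word addition is $[(x+y)\bmod N<x]$, and the borrow of a subtraction is $[x<y]$. Repeated doubling gives multiplication by a constant. The constant $N^j$ is obtained by incrementing one word of a zero number, and the sign bit gives comparisons.

To divide by $d$, first make the dividend nonnegative by adding a suitable term $dcN^j$. Divide the top qubits by a Boolean circuit. Then apply $\mathtt{rot}_d^{-1}$ to each word and the current remainder, from the top down. Finally subtract $cN^j$ from the quotient. The remainder decides divisibility.

Bennett's method [6] makes these computations clean: compute in fresh scratch space, copy the result, and uncompute. For an in-place update by $y$, compute $\kappa+y$ into a zero locus $\kappa'$ of the same shape. Compute $\kappa'-y$ and use it to clear $\kappa$, then move $\kappa'$ into $\kappa$.

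***Fourier Transforms.*** We use the Cooley–Tukey identity [14]. Let the variables of $\kappa$ have radices $R_1,\dots,R_m\in\{2,N\}$. Write

$$x=\sum_ix_iR_1\cdots R_{i-1},\qquad y=\sum_jy_jR_{j+1}\cdots R_m.$$

Then

$$\frac{xy}{R_1\cdots R_m}\equiv\sum_{i\le j}\frac{x_iy_j}{R_i\cdots R_j}\pmod1.$$

For $j=m,\dots,1$, apply the QFT to variable $j$ and then the phases with $i<j$. Each such phase is a twiddle, possibly controlled by qubits. The result is held by the reversed locus. Move it through a scratch locus back into $\kappa$, using the arithmetic above.

***Unknown Unitaries.*** Write $\theta_i=(g_i+\rho_i)/2^w$ with $\rho_i\in[0,1)$, and treat $g_i$ as an input locus. On the chosen eigenvector, $U_i^{\pm\kappa}$ is the phase $\omega(\pm\theta_i\kappa)$. Copy $\kappa$ into a scratch locus $\kappa'$ of width $w$. Apply $\mathtt{Ph}(\kappa',\pm g_i)$, and then apply $\omega(\pm\rho_i\kappa'/2^w)$ using one twiddle per variable. Uncompute $\kappa'$.

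***Control and Specifications.*** For a conditional, compute the guard into a flag, control the body on that flag, and uncompute the flag. This is correct because the body does not assign to the guard's variables. Replace each measurement by a copy into a fresh locus. That locus is only read afterwards, so the final distribution is unchanged.

Finally, compute $P$ into a flag at the start. At the end, set the output qubit if that flag is set and $Q$ is false. Every body is compiled once, so the circuit has polynomial size. ∎

## B Proof of the Density Lemma

This is a standard Weyl-sum argument. The case $m=0$ is trivial. Otherwise let $F=m+m(m+1)/2$. Let $y(t)\in(\mathbb R/\mathbb Z)^F$ have the coordinates $t_i/N-u_i$ and $t_it_j/N-\varphi_{ij}$. Adding multiples of $N$ to the $t_i$ does not change $y(t)$. It therefore suffices to find $t\in\mathbb Z_N^m$ with $\|y_r(t)\|\le\eta$ for every $r$.

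Put $T=\lceil(10F/\eta)^4\rceil$ and

$$\phi(y)=\prod_{r=1}^F\cos^{2T}(\pi y_r).$$

This function has degree $T$ in each variable. Its Fourier coefficients are nonnegative and sum to $1$, and its constant coefficient is at least $(2T+1)^{-F}$.

Up to a constant phase, a nonzero frequency contributes the mean of $\omega(Q(t)/N)$. Here $Q$ is a nonzero integer polynomial of degree at most two, with no constant term and with coefficients of modulus at most $T$. If $Q$ is linear, the mean is zero once $N>T$. Otherwise its Hessian $A$ is nonzero and has entries of modulus at most $2T$. Squaring the mean and substituting $t'=t+h$ gives

$$\Big|\operatorname*{mean}_t\omega(Q(t)/N)\Big|^2\le\operatorname*{mean}_h\,[Ah\equiv0\bmod N]\le 2T/N.$$

Thus, for $N\ge8T(2T+1)^{2F}$, the mean of $\phi(y(t))$ is at least $\tfrac12(2T+1)^{-F}$. If no suitable $t$ existed, every value would be at most

$$\cos^{2T}(\pi\eta)\le\exp(-\eta^2T)<\tfrac12(2T+1)^{-F},$$

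a contradiction. The required lower bound on $N$ is $(2/\eta)^{\mathrm{poly}(m)}$. ∎
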